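# Leave-one-out testing of memory-based reasoning: a threshold at logarithmically many attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory-based classifier PEBLS learns its distance function from the same examples that it stores, and its accuracy is commonly measured by leave-one-out testing. We ask when this measurement can be trusted. For a nearest-neighbor rule with a fixed metric it is accurate in every dimension. We show that for PEBLS there is a threshold. Consider two classes, $d$ symbolic attributes, and a database whose size is Poisson with mean $n$. The worst-case mean squared error of the estimate tends to 0 when $d\le c\log n$, however many values the attributes take. It tends to 1 when $d\ge C\log n$, even for noise-free concepts with four values per attribute. In the second case leave-one-out can report almost perfect accuracy for a classifier that is almost always wrong. Randomly rounding the MBR transform to a fixed precision restores the guarantee for $d=o(\sqrt n)$.

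*Keywords:* Memory-based learning; MBR transform; Value difference metric; Leave-one-out; Stability

## 1. Introduction

A memory-based reasoning (MBR) system answers a query by retrieving similar stored examples. In the framework of Kasif, Salzberg, Waltz, Rachlin and Aha [9], similarity is itself learned. The *MBR transform* replaces each symbol by its observed class frequencies, and retrieval takes place in the transformed space. This gives the modified value difference metric (MVDM) of the system PEBLS [3,17].

Six of the eight benchmark results for PEBLS in [9] are leave-one-out estimates. The usual justification for such estimates is due to Rogers and Wagner [16]: removing a stored example changes the answer to a query only if that example was its nearest neighbor. This argument does not apply to PEBLS. Removing one example can move $d$ symbols, and with them every stored example that contains any of these symbols.

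A frequent symbol moves by only $O(1/n)$, so one might expect the effect to be negligible. We determine, up to a constant factor, the number of attributes for which this is true. Section 3 proves a distribution-free guarantee for $d\le\frac1{14}\log n$. Section 4 shows that $O(\log n)$ attributes suffice to make almost every single deletion reverse almost every prediction. Section 5 gives a simple remedy.

The negative result and the remedy hold both for a fixed number of examples and for a Poisson number. The positive result is proved for a Poisson number, and hence on average over neighboring fixed sizes. We do not prove it for each individual size.

## 2. The leave-one-out framework

We use the two-class, single-neighbor version of PEBLS described in [9]. Logarithms are natural unless a base is shown.

(1) An example consists of $d$ symbols and a class in $\{0,1\}$. Each attribute may have countably many values. The database $S$ consists of independent examples from a distribution $\mu$. Its size is $n$ in the *fixed model*, and is Poisson with mean $n$ in the *Poisson model*.

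(2) The *position* $\theta_i(v)$ of a value $v$ of attribute $i$ is the fraction of class 1 among the stored examples with that value. Unseen values have position $1/2$.

(3) The distance, which is half the MVDM distance, is
$$D_S(x,x')=\sum_{i=1}^d|\theta_i(x_i)-\theta_i(x_i')|.$$

(4) A query receives the class of its nearest stored example. Ties are broken by independent uniform keys attached to the examples. An empty database predicts 0.

(5) $L$ is the probability, given $S$, of misclassifying a fresh example. The leave-one-out estimate $\hat L$ is the fraction of stored examples that are misclassified by the system trained on all the others, with the positions recomputed each time. We put $\hat L=0$ if $S$ is empty.

We rely on the following result of Rogers, Wagner and Devroye [4, Theorem 24.2]. Suppose a learning rule ignores the order of its examples, and let $f_m$ be the classifier built from the first $m$ of them. Then, at sample size $m$,
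$$\mathbb E(\hat L-L)^2\le \frac1m+6\Pr\big(f_m(Q)\ne f_{m-1}(Q)\big),$$
where $Q$ is a fresh query.

Let $Z$ be another fresh example and put $S^+=S\cup\{Z\}$. For this purpose, in the fixed model, let $S$ have $n-1$ examples. Let $K$ and $K^+$ be the nearest neighbors of $Q$ in $S$ and $S^+$, and let $\beta=\Pr(K\ne K^+)$, counting an empty $S$ as a change. In both models,
$$\mathbb E(\hat L-L)^2\le 6/n+12\beta. \tag{1}$$
Indeed, the Poisson probabilities satisfy $p_m\le2p_{m-1}$ for $m\ge n/2$, and the smaller sizes have total probability at most $4/n$.

Fix $\gamma>0$. Call a value *common* if its probability is at least $\gamma$, and *rare* otherwise. The classical argument takes care of the rare values.

**Lemma 1.** *Let $\mathcal B_1$ be the event that $K^+=Z$, or that some value $Z_i$ is rare and equals $Q_i$, $K_i$ or $K_i^+$. In both models,*
$$\Pr(\mathcal B_1)\le 1/n+3d\gamma+dn^{-1/2}.$$

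**Proof.** Since $Z$ is independent of $Q$ and $K$, these contribute at most $2d\gamma$. Given $Q$ and the unordered database $S^+$ of size $m$, the example $Z$ is a uniform member of $S^+$. It equals $K^+$ with probability $1/m$.

It shares a rare value with $K^+$ in attribute $i$ with probability at most the largest observed frequency of a rare value. This frequency is at most $\gamma$ plus the Euclidean distance between the observed and true frequency vectors, so its mean is at most $\gamma+m^{-1/2}$. Finally, $\mathbb E(1/m)\le1/n$. □

## 3. Leave-one-out with few attributes

Adding $Z$ changes the distances from a query to the stored examples in essentially $3^d$ different ways. We rank these changes by size. If the nearest neighbor is replaced, the new one has strictly lower rank. On the other hand, the rank is determined by $Z$ together with a short summary of the database, and a short summary is almost independent of any one example. The expected rank therefore cannot fall by much.

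**Theorem 1.** *In the Poisson model, for all $n\ge2$, all $d$ and every distribution,*
$$\mathbb E(\hat L-L)^2=O\big(d\,3^d\,n^{-1/12}\log n\big),$$
*with an absolute implied constant. In particular, the error tends to zero uniformly when $d\le\frac1{14}\log n$.*

Throughout this section $\gamma=n^{-1/12}$, and we may assume that $n$ is large.

### 3.1. Summaries of the database

The *table* $T$ lists the two class counts of every common value. We write $T+tz$ for the table after $t$ copies of an example $z$ are added. The *profile* $\omega$ records, for each $i$, the sign of $\theta_i(K_i)-\theta_i(Q_i)$, and also the value $K_i$ if it is common. An empty database has a fixed dummy profile. Let $\omega^+$ be the profile computed from $S^+$ and $K^+$.

**Lemma 2.** *The total variation distance between the laws of $(Q,Z,T,\omega)$ and $(Q,Z,T+Z,\omega^+)$ is at most*
$$\tau=O\big(\sqrt{d\log n/(\gamma n)}\big).$$

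**Proof.** Condition on $Q$ and on $|S^+|=m$. The pair $(T+Z,\omega^+)$ takes at most $(m+1)^{2d/\gamma}(3+3/\gamma)^d$ values, and it is a symmetric function of $m$ independent examples. Its mutual information with any one of them is at most $1/m$ times its entropy.

By Pinsker's inequality, replacing the entry $Z$ by an independent copy, while keeping this pair, changes the law by $O(\sqrt{d\log(m+1)/(\gamma m)})$. Averaging over $m$ gives the stated order. After this replacement it remains to compare the laws of $S^+$ and $S$. Their distance is $\frac12\mathbb E\big||S|/n-1\big|\le n^{-1/2}$. □

Define the *step vector* $s(T,z)$ as follows. If $z_i$ is common, $s_i$ is the change in its position when $z$ is added. Otherwise $s_i=0$.

**Lemma 3.** *Let $\mathcal B_2$ be the event that $\langle e,s(T,Z)\rangle$ and $\langle e,s(T+Z,Z)\rangle$ have different signs in $\{-,0,+\}$ for some $e\in\{-2,\dots,2\}^d$. Then*
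$$\Pr(\mathcal B_2)\le4d\,5^dn^{-1/4}+2n^{1/4}\tau.$$

**Proof.** Fix $T$ and $z$. Suppose a common value $z_i$ has count $m_i$, of which $c_i$ belong to the class opposite to that of $z$. For $t\ge1$,
$$s_i(T+tz,z)=\pm\frac{c_i}{(m_i+t)(m_i+t+1)}.$$
Thus $\langle e,s(T+tz,z)\rangle$ has the sign of a polynomial in $t$ of degree at most $2d-2$. Its sign changes at most $4d$ times as $t$ runs through $0,1,2,\dots$.

Let $q_t$ be the probability that some sign changes between $T+tZ$ and $T+(t+1)Z$. We have shown that $\sum_tq_t\le4d\,5^d$. The map $(z,T)\mapsto(z,T+z)$ cannot increase total variation distance. By Lemma 2, the law of $(Z,T+tZ)$ is therefore within $t\tau$ of the law of $(Z,T)$, and so $q_0\le q_t+t\tau$. Now average over $0\le t<\lceil n^{1/4}\rceil$. □

### 3.2. Crossings between values

The distance is linear in the positions as long as their order is unchanged. Although there may be very many values, a common value seldom passes another.

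**Lemma 4.** *Let $\mathcal B_3$ be the event that some common value $Z_i$ moves when $Z$ is added, and the closed interval it sweeps contains the position of another value of attribute $i$. Then $\Pr(\mathcal B_3)=O(dn^{-1/12}\log n)$.*

**Proof.** Fix $i$. Condition on $Z$ having a common value $u$ and class $y$, and let $\lambda/n$ be the probability of this pair. There are at most $2/\gamma$ such pairs. Those with $\lambda<\gamma^2n$ contribute at most $2\gamma$ in total. For the others we may take $y=1$, by symmetry.

Let $a$ and $b$ be the class 1 and class 0 counts of $u$. All class counts within attribute $i$ are independent Poisson variables. Except with probability $O(1/n)$, we have $|a-\lambda|\le\sqrt\lambda\log n$. In this range $u$ does not move if $b=0$, so condition on $b\ge1$.

On the odds scale $\theta/(1-\theta)$, the swept interval is $[a/b,(a+1)/b]$. For $a$ in the stated range, all these intervals lie in a window $[w,(1+\rho)w]$ determined by $b$, where $\rho=O(\lambda^{-1/2}\log n)$. Let $Y$ be the number of distinct positions of other values in the window. Each position belongs to at most two of the intervals, and each value of $a$ has probability $O(\lambda^{-1/2})$. The conditional probability of a crossing is therefore $O(\lambda^{-1/2}\mathbb EY+1/n)$.

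Put $r=n^{5/12}$. On the position scale the window has length at most $\rho$. Distinct fractions with denominators at most $2r$ differ by at least $1/(4r^2)$. Hence the values with count at most $2r$, including the unseen ones, contribute at most $1+4r^2\rho$ to $Y$.

Every remaining value has a class count greater than $r$. Given its other class count, membership in the window confines this count to an interval of the form $[x,(1+\rho)x]$. By Stirling's formula, a Poisson variable with mean $\lambda'$ equals $k\ge2$ with probability at most $\lambda'k^{-3/2}$. The sum of $k^{-3/2}$ over the integers $k>r$ in such an interval is at most $r^{-3/2}+\rho r^{-1/2}$. The means $\lambda'$ add up to at most $n$, so
$$\mathbb EY\le1+4r^2\rho+nr^{-3/2}+n\rho r^{-1/2}.$$

Multiply the conditional probability by $\lambda/n$ and sum over the pairs $(u,y)$. Since $\sum\sqrt\lambda\le\sqrt{2n/\gamma}$, attribute $i$ contributes
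$$O\Big(\gamma+r^{-3/2}\sqrt{n/\gamma}+\gamma^{-1}(r^2/n+r^{-1/2})\log n\Big)=O(n^{-1/12}\log n).\qquad\square$$

### 3.3. The rank of the nearest neighbor

**Proof of Theorem 1.** For a stored example $X$, define $e(X)\in\{-1,0,1\}^d$ by
$$e_i(X)=\operatorname{sign}\big(\theta_i(X_i)-\theta_i(Q_i)\big)\big(\mathbf 1[Z_i=X_i]-\mathbf 1[Z_i=Q_i]\big)$$
if $Z_i$ is common, and by $e_i(X)=0$ otherwise. Let
$$\mathrm{rk}=\#\big\{e\in\{-1,0,1\}^d:\langle e,s(T,Z)\rangle<\langle e(K),s(T,Z)\rangle\big\}.$$
This is a function of $(Q,Z,T,\omega)$ with values in $[0,3^d-1]$. Let $\mathrm{rk}^+$ be the same function of $(Q,Z,T+Z,\omega^+)$. By Lemma 2, $\mathbb E(\mathrm{rk}-\mathrm{rk}^+)\le3^d\tau$.

Suppose that $\mathcal B=\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$ does not occur. Then $K$ and $K^+$ both belong to $S$. For $X\in\{K,K^+\}$, the vector $e(X)$ is the same in both databases, and
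$$D_{S^+}(Q,X)-D_S(Q,X)=\langle e(X),s(T,Z)\rangle.$$
Since $\mathcal B_2$ does not occur, both ranks can be computed using $s(T,Z)$.

If $K^+=K$, the ranks are equal. Otherwise $K^+$ has overtaken $K$. The keys have not changed, so its increment in distance is strictly smaller, and $\mathrm{rk}^+\le\mathrm{rk}-1$. Thus in all cases
$$\mathrm{rk}-\mathrm{rk}^+\ge\mathbf 1[K\ne K^+]-3^d\mathbf 1[\mathcal B],$$
which gives $\beta\le3^d(\tau+\Pr(\mathcal B))$.

The theorem is trivial unless $3^d\le n^{1/12}$, in which case $5^d\le n^{1/6}$. Lemmas 1–4 and Eq. (1) complete the proof. □

Each size $m$ with $|m-n|\le\sqrt n$ has Poisson probability of order $n^{-1/2}$. For every distribution, the same bound therefore holds for the mean squared error averaged over these fixed sizes.

## 4. Leave-one-out with many attributes

The exponential dependence on $d$ in Theorem 1 cannot be avoided.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all large $n$ and all $d\ge C\log n$, in either sampling model, there is a distribution with at most four values per attribute, in which the class is a function of the attributes, such that*
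$$|\hat L-L|\to1\quad\text{in probability as }n\to\infty.$$
*With probability at least $1/2-o(1)$, we have $\hat L=o(1)$ and $L=1-o(1)$.*

Almost all examples will belong to one of two equally likely groups. A few others, called prototypes, are indexed by integers and have alternating classes. We arrange that nearly every query retrieves the prototype whose index tracks the difference between the two group counts. Deleting a member of either group shifts this index by one.

The difficulty is that about $\sqrt n$ prototypes must be told apart using positions that are themselves noisy. We locate the index on about $\log\log n$ successive scales. On each scale, most of the noise enters as a common factor and does no harm. Finer scales need more attributes per binary digit but far fewer digits, and the total cost is a geometric series.

### 4.1. The population

Put
$$\Lambda=\log\log n,\qquad\varepsilon=\Lambda^{-1/2},\qquad\Gamma=\lfloor(\log n)^{1/5}\rfloor.$$
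The notation $\tilde O$ hides fixed powers of $\Lambda$ only. Note that $\Gamma$ eventually exceeds every such power.

Let $e_0=\lceil\log_3(\Lambda^2\sqrt n)\rceil$ and $e_{j+1}=\lfloor e_j/2\rfloor$. Let $J$ be the first index with $e_J=0$, and define the *scales* $M_j=3^{e_j}$. Then
$$J=\Theta(\Lambda),\qquad2^J\le2e_0,\qquad 3M_{j+1}\le M_j\le3M_{j+1}^2\quad(j<J). \tag{2}$$

Examples are drawn from a nonatomic probability space divided into the following regions. Their attributes will be defined later.

| Region | Mass | Class |
|---|---|---|
| $B$, $B'$ | $1/2-6\varepsilon$ each | 0 |
| $E$ | $n^{-1/2}$ | 0 |
| $A$, $U$ | $\varepsilon$ each | 1 |
| $W$ | $\varepsilon$ | 0 |
| $R$ | $6\varepsilon$ | 1 |
| $\mathrm{Hi}$ | $\varepsilon$ | 1 on a fraction $5\varepsilon$ of it |
| Prototype $k$, for integers $-M_0/2<k<M_0/2$ | $\Lambda/n$ each | Alternates with $k$ |
| $\Pi$ | $\pi=\Lambda M_0/n$ | 0 |
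| $F_1,\dots,F_{J-1}$ | Chosen below | 0 |
| $\mathrm{Lo}$ | The remainder | 0 |

For $t=1,\frac12,\frac14,\dots$, choose $U_t\subseteq U$ and $W_t\subseteq W$ of mass $t\varepsilon$, with $U_1=U$ and $W_1=W$. Put
$$C_t=A\cup U_t\cup(W\setminus W_t),\qquad C_0=A\cup W.$$
For a set $P$ of prototypes, choose padding $\Pi_P\subseteq\Pi$ with $\mu(P\cup\Pi_P)=\pi$.

The regions $F_j$ produce the scales. For a list $f=(f_1,\dots,f_r)$ of positive numbers, let
$$\Phi(s;f)=\sum_{I\subseteq\{1,\dots,r\}}\frac{(-1)^{|I|}}{(s+\sum_{i\in I}f_i)^2}
=(r+1)!\prod_if_i\int_{[0,1]^r}\frac{du}{(s+\sum_i u_if_i)^{r+2}}. \tag{3}$$
The integral form shows that, for $s\ge1/3$ and $r\le J$, the first two derivatives in $s$ are $\tilde O(\Phi)$. It also shows that all first partial derivatives of $\log(\Phi/\prod f_i)$ are $\tilde O(1)$.

Let $j^-$ be the largest even number below $j$. Define lists $\mathcal F_0=\emptyset$ and $\mathcal F_j=\mathcal F_{j^-}\cup\{F_j\}$, so that $|\mathcal F_j|=\lceil j/2\rceil$. Put
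$$\bar s=\mu(B)+\tfrac12\mu(E)+2\varepsilon+\pi=\tfrac12+o(1),\qquad\kappa=\frac{\varepsilon}{\bar s^2M_0}.$$
We choose the masses $\mu(F_j)$ successively so that
$$\varepsilon\,\Phi\big(\bar s;(\mu(F))_{F\in\mathcal F_j}\big)=\kappa M_j\qquad(0\le j<J). \tag{4}$$

To see that this is possible, note that appending a mass $m$ to a list $f$ of length $r$ multiplies $\Phi(\bar s;f)$ by $1-\Phi(\bar s+m;f)/\Phi(\bar s;f)$. As long as $\bar s+m+\sum f_i\le2$, Eq. (3) places this factor between $1-e^{-(r+2)m/2}$ and $3(r+2)m$. The factor we need is $q_j=M_j/M_{j^-}\le3^{j-J}$. By continuity, it is attained with
$$\frac{q_j}{3J}\le\mu(F_j)\le\frac{6q_j}{j}. \tag{5}$$
The upper bounds sum to $O(1/J)=o(\varepsilon)$. This justifies the condition used at each step, and it leaves $\mathrm{Lo}$ with mass $(2-o(1))\varepsilon$.

For a set $V$, let $N(V)$ be the number of stored examples in $V$ divided by $n$, and let $\theta(V)$ be the fraction of them in class 1. Call a database *regular* if the following conditions hold.

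(a) $|N(V)-\mu(V)|\le\Lambda\sqrt{\mu(V)/n}$ for each non-prototype region, for the class 1 part of $\mathrm{Hi}$, and for the union of the prototypes.

(b) $|N(V)-t\varepsilon|\le\Lambda t^{1/4}n^{-1/2}$ for $V=U_t,W_t$ and all $t$.

(c) $|N(P\cup\Pi_P)-\pi|\le n^{-2/3}$ for each of the $O(\log n)$ sets $P$ used below.

In both models $N(V)$ has variance at most $\mu(V)/n$. By Chebyshev's inequality and a union bound, these conditions hold with half the stated tolerances with probability $1-o(1)$. In that case the database remains regular when any one example in $B\cup B'$ is deleted.

### 4.2. Building switches from attributes

Call a set *admissible* if it consists of $A$, exactly one of $B$ and $B'$, and a subset of $U\cup W\cup E\cup\Pi\cup\bigcup_jF_j$.

**Lemma 5.** *Let $V,V'$ be admissible and let $P$ be a set of prototypes. There are four attributes, each with at most four values, with the following property. On a regular database, their total contribution to the distance from a query $q\in B\cup B'$ to prototype $k$ is*
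$$c(q)+\mathbf 1[k\in P]\big(\theta(V\cup P)-\theta(V'\cup P)\big),$$
*where $c(q)$ does not depend on $k$. Each attribute contributes at most $13\varepsilon$.*

**Proof.** Let $P^c$ be the set of remaining prototypes. Define an attribute $(X,Y,\pm)$ by listing the sets on which it is constant. The first is $X\cup P$ and the second is $Y\cup P^c$. The third is $(B\cup B')\setminus X$, with $R$ added if the sign is negative. The fourth is everything else. We use the attributes
$$(V,\mathrm{Hi},+),\qquad(V',\mathrm{Lo},-),\qquad(W,\mathrm{Lo},+),\qquad(W,\mathrm{Hi},-).$$

Up to errors $o(\varepsilon)$, the positions are as follows. The sets $W\cup P$ and $\mathrm{Lo}\cup P^c$ are at 0. The sets $V\cup P$ and $V'\cup P$ lie in $[2\varepsilon,4\varepsilon]$. The set $\mathrm{Hi}\cup P^c$ is at $5\varepsilon$. The third value is at $6\varepsilon$ or $12\varepsilon$ when the sign is negative, and is exactly at 0 when it is positive.

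Hence the query lies weakly below every prototype in a positive attribute, and weakly above every prototype in a negative one. Apart from a term depending only on $q$, the attribute $(X,Y,\pm)$ contributes $\pm\theta(X\cup P)$ if $k\in P$, and $\pm\theta(Y\cup P^c)$ otherwise. In the sum, the terms involving $W$, $\mathrm{Hi}$ and $\mathrm{Lo}$ cancel. □

Put $g=N(B)-N(B')$ and $h=N(E)$. We use two pairs of sets,
$$(H_+,H_+')=(B\cup E,\,B'),\qquad(H_-,H_-')=(B'\cup E,\,B).$$
Their count differences are $\Delta_\pm=N(H_\pm)-N(H'_\pm)=h\pm g$. Both pairs have the same average count. On a regular database,
$$h=n^{-1/2}\big(1+\tilde O(n^{-1/4})\big),\qquad\Delta_\pm=\tilde O(h).$$

A *switch* is specified by a level $0\le j<J$, a sign, a size $t\in\{1,\frac12,\frac14,\dots\}$, and a set $P$ of prototypes for which it is *on*. For $I\subseteq\mathcal F_j$, write $G_I=P\cup\Pi_P\cup\bigcup_{F\in I}F$, and let
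$$\Sigma_t=\sum_{I\subseteq\mathcal F_j}(-1)^{|I|}\big[\theta(C_t\cup H_\pm'\cup G_I)-\theta(C_t\cup H_\pm\cup G_I)\big].$$
The switch is the block of attributes, given by Lemma 5, that adds the *weight* $\Sigma_t-\Sigma_0$ to the distance of each prototype in $P$. A negative term is obtained by exchanging $V$ and $V'$. The block has $8\cdot2^{\lceil j/2\rceil}$ attributes. From now on we omit terms that are common to all prototypes.

**Lemma 6.** *For every regular database there are numbers $\Psi_0,\dots,\Psi_{J-1}$ with*
$$\Psi_j=1+\tilde O(n^{-1/4}),\qquad\Psi_j-\Psi_{j-1}=\tilde O(M_j^2n^{-1/2}), \tag{6}$$
*such that each switch has weight $\kappa\Delta_\pm M_j(\Psi_jt+\eta)$. The error $\eta$ is $\tilde O(n^{-2/3})$ if $t=1$, and $\tilde O(t^{1/4}n^{-1/2})$ if $t<1$.*

**Proof.** Write $\Phi_j(s)=\Phi(s;(N(F))_{F\in\mathcal F_j})$ and $\varphi=\Phi_j(\bar s)$. Put
$$s_t=\tfrac12N(B\cup B'\cup E)+N(C_t)+\pi.$$
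Regularity gives $s_t=\bar s+\tilde O(n^{-1/2})$ and
$$s_t-s_0=N(U_t)-N(W_t)=\tilde O(t^{1/4}n^{-1/2}).$$

Let $\nu=N(P\cup\Pi_P)-\pi$, and let $p=\tilde O(n^{-1/2})$ be the value of $N$ on the class 1 part of $P$. Define
$$\bar\Phi(s)=\int_{-1/2}^{1/2}\Phi_j(s+\nu+u\Delta_\pm)\,du.$$
We use the identity
$$\frac1{s-\Delta/2}-\frac1{s+\Delta/2}=\Delta\int_{-1/2}^{1/2}\frac{du}{(s+u\Delta)^2}.$$
It shows that the weight of the switch is exactly $\Delta_\pm$ times
$$N(U_t)\bar\Phi(s_t)+(N(A)+p)\big(\bar\Phi(s_t)-\bar\Phi(s_0)\big). \tag{7}$$

Define $\Psi_j$, which depends on neither $P$ nor the sign, by
$$\kappa M_j\Psi_j=N(U)\Phi_j(s_1)+N(A)\big(\Phi_j(s_1)-\Phi_j(s_0)\big). \tag{8}$$
The right side is $\varphi(\varepsilon+\tilde O(n^{-1/2}))$. By (3) and (4),
$$\Psi_j=\big(1+\tilde O(n^{-1/2})\big)\prod_{F\in\mathcal F_j}\frac{N(F)}{\mu(F)}.$$
Each factor in the product is $1+\tilde O((n\mu(F))^{-1/2})$. By (5), every mass is at least $1/(3JM_0)$, which gives the first part of (6). The lists $\mathcal F_j$ and $\mathcal F_{j-1}$ differ in at most two regions. Each of these has mass at least $1/(3JM_{j^-})\ge1/(81JM_j^4)$, which gives the second part. We also have $\varphi=\tilde O(\kappa M_j)$.

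The derivative bounds following (3) show that (7) equals $\varphi(t\varepsilon+\tilde O(t^{1/4}n^{-1/2}))$. This proves the claim for $t<1$.

For $t=1$, expand the integrand of $\bar\Phi$ to second order. The term linear in $u$ integrates to zero, so $\bar\Phi=\Phi_j+\tilde O(n^{-2/3})\varphi$ at both $s_0$ and $s_1$. The term containing $p$ in (7) is $\tilde O(1/n)\varphi$. Thus (7) and (8) differ by $\tilde O(n^{-2/3})\varphi$. □

### 4.3. Selecting a prototype

Fix a shift $\alpha\in[0,M_1)$, to be chosen later, and put
$$x=\sqrt n\,g/h-\alpha.$$
On a regular database $|x|=O(\Lambda\sqrt n)=o(M_0)$, so the integers near $x$ are indices of prototypes.

For a prototype $k$, let $k_j$ be the multiple of $M_j$ nearest to $k$. Thus $k_0=0$ and $k_J=k$. For $0\le j<J$, define the *targets*
$$z_j^\pm(k)=\Gamma^2M_j+\Gamma(J-j)(k_{j+1}-k_j)\Big(\frac{k_{j+1}+k_j+2\alpha}{\sqrt n}\mp2\Big).$$
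They lie in $[0,2\Gamma^2M_j]$. Up to a term independent of $k$,
$$z_j^+\Delta_++z_j^-\Delta_-=\frac{2h}{\sqrt n}\,\Gamma(J-j)\big[(k_{j+1}-x)^2-(k_j-x)^2\big]. \tag{9}$$

Storing every target to full precision would take too many attributes. We therefore round each one and pass the remainder to the preceding level. Let
$$\delta_j=2^{-12e_j}M_j\le M_j^{-6}.$$
Fix a sign and a prototype, put $c_J=0$, and proceed downward in $j$. Let $\tilde z_j$ and $\tilde c_j$ be $z_j$ and $c_{j+1}$, respectively, rounded down to multiples of $\delta_j$. Put
$$c_j=(z_j-\tilde z_j)+(c_{j+1}-\tilde c_j)\in[0,2\delta_j).$$

For each level and sign we provide two groups of switches.

- The *main register* has $2\Gamma^2$ switches of size 1 and one switch of each size $2^{-1},\dots,2^{-12e_j}$. The sizes of those that are on for $k$ add up to $\tilde z_j/M_j$. The integer part is written in unary and the fractional part in binary.
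- The *carry register* has one switch of each of the same fractional sizes. It holds $\tilde c_j/M_j<1$ in binary.

This specifies the set $P$ for every switch. Since $e_j\le2^{-j}e_0$, the number of attributes used is
$$d_0=O\Big(\sum_{j<J}2^{j/2}\big(\Gamma^2+2^{-j}e_0\big)\Big)=O(\Gamma^2\sqrt{e_0}+e_0)=O(\log n).$$

Call a real number *clear* if, for each $1\le j\le J$, its distance from the set $(\mathbb Z+\frac12)M_j$ is at least $\Lambda^{-2}M_j$.

**Lemma 7.** *Suppose the database is regular and $x$ is clear. Let $k^*$ be the integer nearest to $x$. Then every query in $B\cup B'$ is strictly closer to prototype $k^*$ than to any other prototype.*

**Proof.** We first fix a sign and omit the factor $\kappa\Delta_\pm$. By Lemma 6, the main register at level $j$ contributes $\Psi_j\tilde z_j+\tilde O(M_jn^{-1/2})$. Its error depends on $k$ only through $k_j$ and $k_{j+1}$.

The last carry register holds zero. In the others, a switch that is on has size $t\le2\delta_{j+1}/M_j\le54M_j^{-4}$, by (2). Hence each carry register contributes $\Psi_j\tilde c_j+\tilde O(n^{-1/2})$. Summation by parts and (6) give
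$$\sum_{j<J}\Psi_j(\tilde z_j+\tilde c_j-z_j)=-\Psi_0c_0+\sum_{j=1}^{J-1}(\Psi_{j-1}-\Psi_j)c_j=\tilde O(n^{-1/2}).$$

Now add the contributions of the two signs, apply (9), and divide by $2\kappa h/\sqrt n$. Up to a term independent of $k$, the rescaled distance to prototype $k$ is
$$\Gamma\sum_{j=1}^Jb_j(k_j-x)^2+\sum_{j=0}^{J-1}\eta_j(k_j,k_{j+1})+\tilde O(1). \tag{10}$$
Here $\eta_j=\tilde O(M_j)$ and
$$b_j=(J-j+1)\Psi_{j-1}-(J-j)\Psi_j=1+o(1),$$
where the second term is absent for $j=J$.

The scales are odd, so all rounding boundaries are half-integers. Consequently $k_j^*$ is the multiple of $M_j$ nearest to $x$, and $k^*$ minimizes every term of the first sum in (10).

Let $k\ne k^*$, and let $i\ge1$ be the first index with $k_i\ne k_i^*$. Since $x$ is clear, the $i$th term for $k$ exceeds that for $k^*$ by at least $\Gamma\Lambda^{-2}M_i^2$. The errors $\eta_j$ with $j\le i-2$ are the same for both prototypes. All the remaining errors add up to $\tilde O(M_{i-1})=\tilde O(M_i^2)$. Since $\Gamma$ exceeds every fixed power of $\Lambda$, prototype $k^*$ is strictly closer. □

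### 4.4. The effect of one deletion

**Proof of Theorem 2.** We first ensure that queries retrieve prototypes rather than other examples. Add $d_1$ binary attributes, where $d_1$ is the least multiple of 4 above $\max(6d_0,900\log n)$. On these attributes, prototypes are all 0 and the other class 1 examples are all 1. Every other example receives an independent uniform vector with exactly $d_1/4$ ones. Further attributes, up to $d$, are constant.

Class 1 has mass $(8+o(1))\varepsilon$. By Chebyshev's inequality, with probability $1-o(1)$, the two values of every new attribute are at distance $(32+o(1))\varepsilon$, also after any one deletion.

By Hoeffding's inequality for sampling without replacement [6], a random vector with $d_1/4$ ones is within Hamming distance $d_1/3$ of a given such vector with probability at most $e^{-d_1/288}\le n^{-3}$. With probability $1-o(1)$, no two of the stored random vectors are this close. Only a fraction $o(1)$ of fresh queries is this close to a stored one.

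Apart from these exceptions, a fresh or deleted query in $B\cup B'$ is at distance at least $(32/3-o(1))\varepsilon d_1$ from every stored non-prototype. Its distance from a prototype is at most
$$(8+o(1))\varepsilon d_1+13\varepsilon d_0\le(61/6+o(1))\varepsilon d_1,$$
which is smaller. The new attributes add the same amount for all prototypes, so Lemma 7 still applies.

The class is a function of the attributes. The binary attributes distinguish the prototypes and the two classes of non-prototypes from each other. Two distinct prototypes differ in some main register, because $z_j^--z_j^+=4\Gamma(J-j)(k_{j+1}-k_j)$ and $\delta_j<1$.

Next we choose $\alpha$. The law of $(g,h)$ does not depend on it. If $\alpha$ is uniform on $[0,M_1)$, then $x-1$, $x$ and $x+1$ are all clear with twice the required margin, except with probability $O(J/\Lambda^2)+o(1)=o(1)$. Fix an $\alpha$ for which this probability is $o(1)$.

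The prototypes $k^*-1$, $k^*$ and $k^*+1$ are all stored with probability $1-o(1)$. To see this, condition on regular counts for $B$, $B'$ and $E$, which determine $k^*$. A given prototype is absent with probability $e^{-\Lambda}$ in the Poisson model. In the fixed model the number of remaining examples is at least half its mean, so this probability is at most $e^{-\Lambda/2}$.

Suppose that all these events occur. By Lemma 7, almost every fresh query receives the class of $k^*$. Deleting an example in $B$ or $B'$ changes $x$ by
$$\mp\frac1{\sqrt n\,h}=\mp1+\tilde O(n^{-1/4}).$$
The new database is regular and the new $x$ is clear. The deleted example therefore receives the class of $k^*\mp1$, which is the opposite class.

The region $B\cup B'$ has class 0, and it makes up a fraction $1-o(1)$ of both the population and the database. If $k^*$ has class 1, then $L=1-o(1)$ and $\hat L=o(1)$. If it has class 0, the reverse holds. For one of the two alternating labelings of the prototypes, the first case has probability at least $1/2-o(1)$. □

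## 5. A rounded MBR transform

The construction depends on differences in distance that are far below the sampling error of the positions. This suggests discarding them. Fix a precision $\sigma\in(0,1]$, draw $\xi$ uniformly from $[0,1]$, and replace each position $\theta$ by
$$\sigma\lfloor\theta/\sigma+\xi\rfloor.$$
The same $\xi$ is used in the final classifier and in all leave-one-out runs. No position moves by more than $\sigma$.

**Theorem 3.** *For PEBLS with the rounded transform, in either sampling model and for every distribution,*
$$\mathbb E(\hat L-L)^2\le\frac{78\,d}{\sqrt{n\sigma}}.$$

**Proof.** Eq. (1) and Lemma 1 use only the symmetry of the rule, so they hold for each $\xi$. Adding $Z$ moves a value with count $m$ by at most $1/(m+1)$. Its rounded position therefore changes with probability at most $1/(\sigma(m+1))$. For a common value, $\mathbb E[1/(m+1)]\le1/(\gamma n)$ in both models.

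Suppose that $\mathcal B_1$ does not occur and no common value changes its rounded position. Then the distances from $Q$ to $K$ and to $K^+$ are both unchanged, so $K=K^+$. Thus
$$\beta\le\frac1n+3d\gamma+\frac d{\sqrt n}+\frac d{\gamma n\sigma}.$$
Taking $\gamma=(n\sigma)^{-1/2}$ gives $\beta\le6d/\sqrt{n\sigma}$, and (1) completes the proof. □

For fixed $\sigma$ the estimate is reliable when $d=o(\sqrt n)$. Even for $\sigma=n^{-1/2}$, which is comparable to the sampling error of a frequent value, it is reliable when $d=o(n^{1/4})$. The theorem concerns how well the error of the rounded classifier is measured. It does not compare that error with the error of the original classifier.

## 6. Summary of related research

The closest earlier results are those of Rogers and Wagner [16] and Devroye and Wagner [5]. For a single nearest neighbor in a fixed metric, they give mean squared error $O(1/n)$ in every dimension. Celisse and Mary-Huard [2] treat leave-$p$-out estimates, again for a fixed metric. Bousquet and Elisseeff [1] give general bounds in terms of stability. Nachum, Urbanke and Weinberger [12,13] study the structure and minimax limits of cross-validation error. These works do not determine whether a learned value difference metric is stable, and we know of no earlier distribution-free leave-one-out bound for it.

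It is well known that a learner designed to respond to a parity of its sample defeats leave-one-out; see Kearns and Ron [10]. In Theorem 2 the learner is a standard one, and only the distribution is designed. The effect also differs from the label leakage in target encoding discussed by Prokhorenkova et al. [14], since here the test example is removed from every count.

Several ideas in the proofs have precedents. Kane [8] bounds the sensitivity of an intersection of halfspaces by combining monotonicity with an entropy-like estimate, and our rank argument is in the same spirit. The information bound in Lemma 2 is of the kind used by Xu and Raginsky [18]. The parabolas in (9) are related to the planar projections of 0/1-polytopes with exponentially many vertices found by Kortenkamp et al. [11]. Our additional task is to realize such a structure with estimated weights, at constant average cost per digit. The prototypes are hubs in the sense of Radovanović et al. [15]. Randomly shifted rounding is a standard device, used for replicable learning by Impagliazzo et al. [7].

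## 7. Conclusion

Learning the metric changes what leave-one-out can certify about a nearest-neighbor classifier. For PEBLS with a Poisson number of examples, the worst-case mean squared error passes from $o(1)$ to $1-o(1)$ between two constant multiples of $\log n$ attributes. Rounding the MBR transform extends the guarantee to polynomially many attributes.

These are asymptotic, worst-case statements. The distribution in Theorem 2 depends on $n$ and the constants are large, so it gives no reason to doubt the particular benchmark figures in [9]. We have not determined the best constants in the threshold or the best exponent in Theorem 1. It also remains open whether the estimate is uniformly consistent below the threshold at every fixed sample size.
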